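# Approximately Submodular Selective Ensemble: A Running Time Independent of the Budget

Claude

*Autonomous unpublished manuscript*

## Highlights

- For fixed $\beta$, NSGA-II reaches the exact ratio $1-e^{-\beta}$ in $O(n\log n)$ expected iterations, and in $O(n)$ from the empty set, whatever the budget $m$.
- A population of size $6n+6$ replaces the assumption that no nondominated solution is lost.
- The $O(m^2n)$ running time of Pareto optimization for subset selection improves to a tight $\Theta(mn)$.
- When $\beta$ is known and fixed, a new algorithm reaches the same guarantee with $O(n)$ expected evaluations.

## Abstract

Selective ensemble chooses at most $m$ out of $n$ base learners. For objectives that are $\epsilon$-approximately monotone and $\beta$-approximately submodular, He et al. proved that three-objective NSGA-II reaches the value $(1-e^{-\beta})(\mathrm{OPT}-m\epsilon)$ in $O(n(\log n+m))$ expected iterations, assuming that its first front is never truncated. In this paper, we replace the term $m$ by $\min\{m,1+\log_m(1/\beta)\}$, which is bounded whenever $\beta\ge m^{-O(1)}$. The term $\log n$ also disappears if the initial population contains the empty set. With stable sorting and a population of linear size, no assumption on the first front is needed. For fixed $\beta$, the same analysis determines the worst-case running time of Pareto optimization for subset selection to be $\Theta(mn)$. We further give an algorithm that, for every fixed and known $\beta$, finds a solution with this guarantee in $O(n)$ expected evaluations. All upper bounds concern the time until the exact guarantee is attained.

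*Keywords:* selective ensemble, approximate submodularity, NSGA-II, running time analysis

## 1. Introduction

Selective ensemble keeps a small subset of $n$ trained base learners. For multi-class imbalanced data, He et al. [11] choose this subset by running NSGA-II [4] on three objectives: a label-wise margin, an instance-wise margin, and the negative ensemble size. Their main theorem [11, Proposition 3] treats each margin as an approximately monotone, approximately submodular set function. It shows that a solution of size at most $m$ and value at least $(1-e^{-\beta})(\mathrm{OPT}-m\epsilon)$ is found for each margin in $O(n(\log n+m))$ expected iterations. Polynomially many evaluations cannot give a better constant than $1-e^{-\beta}$ [8], but two other aspects can be improved.

Firstly, the term $mn$ comes from waiting $m$ times for the single mutation that imitates a greedy step. Waiting for any element of an optimal solution is $m$ times faster. However, such an element is useful only on average, and the average may be carried by one rare element with a very large gain. A search that misses this element falls behind, while the exact ratio tolerates a total loss of less than one greedy step. Without diminishing returns, a new rare element can appear at every solution.

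Secondly, the theorem assumes that NSGA-II never excludes a member of its first front. This fails even for modular objectives. If $g_1(S)=\sum_{i\in S}2^{-i}$ and $g_2(S)=|S|-g_1(S)$, then all $2^n$ subsets are nondominated and have different objective vectors.

We address these issues with three ideas. 1) We measure the progress of **all solution sizes together**, because a population searches for rare elements at all sizes in parallel. 2) We show that the **crowding distance** protects the few solutions that the analysis needs. 3) To dispense with the population, we combine a **self-adjusting threshold** with tournaments that locate rare elements.

This paper makes the following contributions:

- We remove the budget from the iteration bound of NSGA-II for $\beta\ge m^{-O(1)}$, and prove the survival property that the bound needs.
- We determine the worst-case running time of Pareto optimization for subset selection (POSS) for fixed $\beta$.
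- We attain the exact guarantee with $O(n)$ expected evaluations for fixed $\beta$, without requiring diminishing returns.

Section 2 reviews earlier work. Section 3 describes the problem and the algorithms. Section 4 states and proves the results, and Section 5 concludes.

## 2. Related work

Earlier running time guarantees fall into two groups. a) Bounds on the time to attain the exact ratio. These include the analyses of Friedrich and Neumann [7] and Qian et al. [16], and the $O(m^2n)$ bound for POSS [17]. Deng et al. [5] proved the same bound for bi-objective NSGA-II and SMS-EMOA. The recent multitask analysis of Wigney and Neumann [20] is also quadratic in the budget. b) Faster bounds with a loss $\delta$ in the ratio. Stochastic greedy [14] uses $O(n\log(1/\delta))$ evaluations, and a high-probability analysis for large budgets appears in [9]. Closest to our work, Crawford [2] obtained the ratio $(1-\delta)(1-e^{-\beta})$ in expectation after $O(mn\log(1/\delta))$ evaluations of Pareto optimization, and a similar ratio with $O(n\log(1/\delta))$ evaluations of a biased variant.

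The difference between the two groups is substantial. For monotone submodular functions, deterministic algorithms achieve $1-1/e-\delta$ with $O(n/\delta)$ evaluations [13], but need $\Omega(n^{4/3})$ for exactly $1-1/e$ [25]. Randomized algorithms need $\Omega(n)$ evaluations for any constant ratio when $m$ is constant [13], and $\Omega(n/\log^2 n)$ when $m=o(n)$ [15]. With three objectives, NSGA-II can fail both to cover [21] and to approximate [19] a Pareto front.

Several of our ingredients have earlier sources. Following a random optimal element comes from [14, 2]. Counting and summing crowding distances comes from [23, 22], and the role of the sorting order is studied in [6]. Decreasing thresholds appear in [1]. Our threshold update is an online gradient step, analyzed with the usual quadratic potential [24]. Halving a sample is a standard device of group testing, and Lemma 4 resembles the counting arguments of [18]. What we add is the potential function of Lemma 2 and the treatment of rare large gains in Lemmas 4–6.

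## 3. The proposed approach

### 3.1. Problem description

Let $|V|=n$ and $2\le m\le n$. Let $g:2^V\to\mathbb R$ satisfy $g(\emptyset)\ge0$, as the proof in [11] also requires. Write $g(A\mid S)=g(S\cup A)-g(S)$ and $x_+=\max\{x,0\}$.

**Definition 1** ([12])**.** For $\epsilon\ge0$, $g$ is $\epsilon$-approximately monotone if $g(v\mid S)\ge-\epsilon$ for all $S$ and $v$.

**Definition 2** ([3])**.** For $0<\beta\le1$, $g$ is $\beta$-approximately submodular if $\sum_{v\in T\setminus S}g(v\mid S)\ge\beta\, g(T\mid S)$ for all $S,T$.

Let $\mathrm{OPT}=\max_{|S|\le m}g(S)$ and $G=\mathrm{OPT}-m\epsilon$. We call $S$ **good** if
$$|S|\le m\quad\text{and}\quad g(S)\ge(1-e^{-\beta})G.$$
We assume $G>0$, since otherwise $\emptyset$ is good.

Fix a set $O$ of exactly $m$ elements that contains an optimal solution $S^*$. For $|S|\le m$, Definition 1 gives $g(S\cup S^*)\ge G$. Definition 2 then gives
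$$\sum_{v\in O}a_v\ge\beta\,(G-g(S)),\qquad\text{where }a_v=g(v\mid S)_+ .\tag{1}$$

Taking $|T\setminus S|=1$ in Definition 2 shows that $\beta<1$ forces $g$ to be monotone. Taking $|T\setminus S|=2$ shows that $\beta=1$ forces it to be submodular. Our upper bounds for evolutionary algorithms use only Eq. (1), so they also cover functions that satisfy Eq. (1) and have neither property.

### 3.2. The evolutionary algorithms

*NSGA-II.* The objectives are $(g_1(S),g_2(S),-|S|)$, where $g_1,g_2$ are the two margins in [11]. The population has size $N$, and each iteration creates $N$ independent offspring. With probability $1/2$, an offspring is obtained by choosing a uniform parent and flipping each bit with probability $1/n$. Otherwise it is obtained by crossover.

Parents and offspring are ranked by nondominated front and then by decreasing crowding distance, and the best $N$ survive. To compute crowding distances, a front is sorted by each objective. The first and last members receive $\infty$. Every other member receives the gap between its two neighbors divided by the range of that objective in the front, or zero if the range is zero. The three contributions are added. We use **stable sorting**: the same list is sorted by $g_1$, then by $g_2$, then by size, and ties keep their previous order.

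*POSS.* This algorithm starts from $\{\emptyset\}$ and maintains the nondominated solutions for $(g(S),-|S|)$, one per objective vector. Each iteration applies bit-wise mutation to a uniform member. Offspring of size at least $2m$ are discarded.

### 3.3. Threshold search with tournaments

Neither algorithm above needs to know $\beta$. When $\beta$ is known, we can save more evaluations. Put
$$\alpha=\frac\beta m,\quad \rho=1-(1-\alpha)^m,\quad \xi=\frac{\beta^2}{64},\quad \lambda=c\beta^4,\quad \eta=\frac{\lambda^4}{n},\quad \Delta=\frac\lambda m,$$
where the absolute constant $c\in(0,1]$ is fixed in the proof of Lemma 5.

Let $b$ be a power of two. A **tournament of size $b$** at $S$ draws a list of $b$ independent uniform elements of $V$. It repeatedly splits the list in two and keeps the half $A$ with the larger $g(S\cup A)$, until one winner remains. This costs at most $1+2\log_2b$ evaluations.

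Given thresholds $\theta_1,\dots,\theta_t$, define
$$D_t(\omega)=\frac mn\sum_{s\le t}|\theta_s-\omega|,\qquad \pi_{t,b}=\max_{\omega\ge\theta_t+b/m}\big(1+D_t(\omega)\big)^{-1/3}.$$
Thus $\pi_{t,b}$ is large when the threshold has dropped below a level near which it used to stay. Such a drop may indicate that rare elements are being missed.

**Algorithm 1** Threshold search with tournaments (TST)

**Input:** $g$, $m$, $\beta$. **Output:** A set of size at most $m$.

1. Start from $S_0=\emptyset$. Repeat $m$ times: draw $\lceil n/m\rceil$ independent uniform elements, and add the best if its gain is positive.
2. If $g(S_0)=0$, return $S_0$. Otherwise rescale $g$ so that $g(S_0)=m/4$.
3. Let $S_1=\mathrm{Run}(1)$ and $\theta'=\alpha\big(g(S_1)+\xi(1+\sqrt m)\big)/\rho$.
4. Let $S_2=\mathrm{Run}(\min\{1,\theta'\})$, and return the best of $S_0,S_1,S_2$.

**Procedure** $\mathrm{Run}(\theta_1)$. Start from $S=\emptyset$, and return $S$ as soon as $m$ steps have been counted.

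1. Scan $V$ once. Whenever $g(v\mid S)\ge1$, add $v$ and count a step.
2. For rounds $t=1,2,\dots$:
   - Hold a tournament of size $1$. Independently for each power of two $b\in[2,2m]$, hold one of size $b$ with probability $\pi_{t,b}$.
   - Let $v$ be the best winner, and put $z_t=g(v\mid S)_++\alpha g(S)$.
   - If $z_t<\theta_t$, set $\theta_{t+1}=\theta_t-\eta$.
   - Otherwise *accept* the round: count a step, add $v$ if its gain is positive, and set $\theta_{t+1}=\theta_t-\eta+\Delta$.

TST uses neither $\mathrm{OPT}$ nor $\epsilon$, and evaluates sets of size at most $3m$.

## 4. Theoretical analysis

### 4.1. Theoretical results

We first identify what NSGA-II preserves, however large the Pareto front is.

**Proposition 1.** *Let $N\ge6n+6$. For each $i\in\{1,2\}$ and each $j$, survival selection preserves the largest value of $g_i$ among parents and offspring of size at most $j$.*

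Our main result is expressed through
$$K(m,\beta)=\min\{m,\ 1+\log_m(1/\beta)\}.$$

**Proposition 2.** *Let $g_1,g_2$ satisfy Definitions 1 and 2, or only Eq. (1), with parameters $(\epsilon_1,\beta_1)$ and $(\epsilon_2,\beta_2)$. Put $K=K(m,\min\{\beta_1,\beta_2\})$. Suppose that $N\ge6n+6$, or that $N$ is arbitrary and no member of the first front is ever excluded. The expected number of iterations until NSGA-II holds a good solution for $g_1$ and a good solution for $g_2$ is*

- *$O(n(\log n+K))$ from any initial population;*
- *$O(nK)$ if the initial population contains $\emptyset$.*

*Proof sketch.* For each size $j$, we measure how far the population is ahead of the greedy schedule. Mutation passes this lead from size $j$ to size $j+1$ on average. A sum of truncated tail sums of the leads has range $O(m)$ and drift $\Omega(m/n)$, even when the gains are rare and large. □

**Remark 1.** Since $K\le m$, Proposition 2 implies the bound of [11] for every $\beta>0$. For $\beta\ge m^{-O(1)}$ we have $K=O(1)$, and the term $mn$ becomes $n$.

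The analysis is tight for POSS.

**Proposition 3.** *POSS finds a good solution in $O(mn\,K(m,\beta))$ expected evaluations. For all $2\le m\le n$, there is a monotone modular function on which POSS needs at least $mn/300$ expected iterations to reach the ratio $1-1/e$.*

**Remark 2.** Over instances with $\beta$ bounded below by a positive constant, the worst-case running time of POSS is therefore $\Theta(mn)$. The upper bound also holds for NSGA-II if it starts from empty sets and discards offspring of size at least $2m$, because the proof of Proposition 1 then needs only $N=12m$.

Finally, we remove the budget from the number of evaluations.

**Proposition 4.** *Under Definitions 1 and 2, independent repetitions of TST return a good solution after $O(n\beta^{-17})$ expected evaluations. For fixed $\beta$, this is $O(n)$ uniformly in $m$ and $\epsilon$.*

*Proof sketch.* The threshold falls in every round and rises after each acceptance. Hence, on average, each acceptance below the required level is matched by many rounds spent below that level. These rounds produce enough expected surplus to pay for it. The tournaments make the surplus appear with constant probability. □

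**Remark 3.** By the lower bounds recalled in Section 2, the dependence on $n$ is optimal for constant $m$, and optimal up to logarithmic factors for $m=o(n)$. No deterministic algorithm has this running time, even for $\beta=1$.

### 4.2. Proofs

#### 4.2.1. Proof of Proposition 1

*Proof.* The maximum in question is attained in the first front, say by a solution of size $j'$. If this front has at most $N$ members, they all survive.

Otherwise, consider its members of size $j'$. After the last sort they are consecutive and ordered by $g_2$. Since none dominates another, they are ordered in the opposite direction by $g_1$. One of the two end members therefore attains the maximum. This member is an end of the whole list or has a neighbor of another size. Its crowding distance is thus at least $1/n$.

At most six members have infinite distance. The finite contributions of each objective sum to at most $2$, so at most $6n$ other members have distance at least $1/n$. All these members survive. □

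#### 4.2.2. Proof of Proposition 2

*Proof.* We use only the following two properties of the algorithm.

**(E)** For every $j$, the best value of $g$ among parents and offspring of size at most $j$ is preserved.

**(M)** Given the past, the $N$ offspring are independent. For each member and each bit, an offspring is created by selecting that member and flipping only that bit with probability at least $p/N$, where $pm\le1/4$.

**Lemma 1.** *Assume Eq. (1), (M), and (E) for $j\le m$. From a population containing $\emptyset$, a good solution is found in $O(K(m,\beta)/p)$ expected iterations.*

NSGA-II satisfies (M) with $p=1/(2en)$. It satisfies (E) for both objectives, by Proposition 1 or by the alternative assumption.

By (E), the smallest size in the population never increases. If it equals $i>0$, it decreases with probability at least $1-e^{-ip}\ge ip/2$. As in [11], the empty set therefore appears after $O(n\log n)$ expected iterations. Good solutions are preserved by (E), so applying Lemma 1 to each objective finishes the proof. □

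*Proof of Lemma 1.* Put $\kappa=-\ln(1-\beta/m)$, and define the height
$$h(S)=m+\frac1\kappa\left(\ln\frac{G}{G-g(S)}-\beta\right),$$
with $h(S)=\infty$ if $g(S)\ge G$. A set of size at most $m$ is good exactly when $h(S)\ge m$. Since $\kappa\ge\beta/m+\beta^2/(2m^2)$, we have $h(\emptyset)\ge m-\beta/\kappa\ge\beta/3$.

Let $|S|\le m$ and $r=G-g(S)>0$. Then
$$\big(h(S\cup\{v\})-h(S)\big)_+=-\kappa^{-1}\ln(1-a_v/r),$$
read as $\infty$ if $a_v\ge r$. By Eq. (1) and convexity, these quantities sum to at least $m$ over $v\in O$. Decreasing them, we obtain **jumps** $x_v\ge0$ such that
$$\sum_{v\in O}x_v=m,\qquad h(S\cup\{v\})\ge h(S)+x_v\quad\text{whenever }x_v>0.\tag{2}$$

For $0\le j\le m$, let $H_j$ be the largest height of a member of size at most $j$. Define the **lead** $u_j=(H_j-j)_+$. By (E), leads never decrease. Until a good solution is found,
$$H_j<m,\qquad u_m=0,\qquad u_{j+1}\ge u_j-1.$$

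Some jump in Eq. (2) is at least $1$. Hence the largest $j$ with $H_j\ge j$ increases with probability at least $p/2$ per iteration. This gives the classical bound $2m/p$. The other bound follows from the next lemma.

**Lemma 2.** *Suppose that $u_a\ge\sigma$ for some $a$, where $0<\sigma\le1$. After at most $480/p$ expected iterations, a good solution is found or some lead is at least $m\sigma$.*

Apply Lemma 2 successively with $\sigma=\min\{1,m^i\beta/3\}$ for $i=0,1,\dots$. A lead of at least $m$ implies a good solution, so $1+\lceil\log_m(3/\beta)\rceil$ applications suffice. □

To prove Lemma 2, we must account for several useful offspring in one iteration. Consider distinct members $S_B$, indexed by labels $B$. For $v\in O\setminus S_B$, say that $(B,v)$ *occurs* if some offspring is created by selecting $S_B$ and flipping only $v$.

**Lemma 3.** *Give these events rewards in $[0,C]$ with total at least $mW$, where $0\le W\le C$. Let $R$ be the sum over $B$ of the largest reward of an occurring event $(B,v)$, taken as zero if none occurs. Then $\mathbb E\min\{R,C\}\ge pmW/2$.*

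*Proof of Lemma 2.* Put $M=m\sigma$, and call the time until the stated event a *phase*. During the phase, $a<m$ and all leads are below $M$. Define
$$w_j=\begin{cases}\sigma,&a-m<j\le a,\\ u_j,&a<j\le m,\end{cases}\qquad Y_\ell=\sum_{j=\ell+1}^m w_j,\qquad \Psi=\sum_{\ell=a-m+1}^{m-1}\min\{Y_\ell/M,\,2\}.$$
No term of $\Psi$ ever decreases, and $0\le\Psi\le4m$. When the phase ends, we set $\Psi=5m$. We show that $\Psi$ gains at least $pm/96$ in conditional expectation in every iteration of the phase. By additive drift [10], the expected length is then at most $5m/(pm/96)=480/p$.

We have $Y_{a-m}\ge M$ and $Y_{m-1}=0$. Thus $I=\{\ell<m:Y_\ell<M\}$ is an interval $\{\ell_0,\dots,m-1\}$ with $\ell_0>a-m$, and
$$\sum_{\ell\in I}w_\ell=Y_{\ell_0-1}\ge M.\tag{3}$$

Partition $J=\{j\in I:j\ge a,\ u_j>0\}$ into groups according to the value of $H_j$. Each group $B$ is an interval, along which $u_j$ decreases by exactly $1$ per index. Choose a member $S_B$ of size at most $\min B$ that attains this height. These members are distinct. Let $x_{B,v}$ be their jumps.

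For $j\in B$, the event $(B,v)$ raises $w_{j+1}=u_{j+1}$ by at least
$$\gamma_{j,v}=(u_j+x_{B,v}-1-u_{j+1})_+ .$$
This number is zero when $x_{B,v}=0$. By Eq. (2),
$$\sum_{v\in O}\gamma_{j,v}\ge m\,(u_j-u_{j+1})_+ .\tag{4}$$
Call a jump *long* if it is at least $4\sqrt M$, and *short* otherwise.

*Case 1: some $\gamma_{j,v}\ge M$.* The corresponding event ends the phase and has probability at least $p/2$. The expected gain is at least $pm/2$.

*Case 2: in some group $B$ with $|B|\ge2$, the long jumps sum to at least $m/2$.* Let $j=\min B$, so that $u_j>1$. We claim that a long jump $x$ of this group raises $\Psi$ by at least $x/2$. This is clear if the phase ends, because $x\le m$.

Otherwise $j+1+x<H_j+x<m$, and the new leads satisfy $u_{j+s}\ge x+1-s$ for $1\le s\le x+1$. For each integer $0\le t\le x/2$, the new tail sum satisfies
$$Y_{j+t}\ge\sum_{i\ge0}(x-t-i)_+\ge\frac{(x-t)^2}{2}\ge\frac{x^2}{8}\ge2M.$$
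There are at least $x/2$ such indices $j+t$, and all lie in $I$. Each of their terms gains at least $1$, which proves the claim. Lemma 3, for this group alone with $C=m$ and $W=1/4$, gives an expected gain of at least $pm/8$.

*Case 3: neither case holds.* Fix $\ell\in I$. Put $B_\ell=\{j\in B:j\ge\ell\}$ and $\Gamma_{B,v}=\sum_{j\in B_\ell}\gamma_{j,v}$. We claim that
$$\sum_{v\in O}\min\{\Gamma_{B,v},M\}\ge\frac m{48}\sum_{j\in B_\ell}(u_j-u_{j+1}).\tag{5}$$
For $k=|B_\ell|\le1$, this follows from Eq. (4), since Case 1 fails.

For $k\ge2$, let $j=\min B_\ell$. Then $M>u_j>1$ and $M>Y_j\ge(k-1)(k-2)/2$, so $k-1\le3\sqrt M$. Each index of $B_\ell$ except the last contributes exactly $x_{B,v}$ to $\Gamma_{B,v}$. For a short jump, $(k-1)x_{B,v}\le12M$, and hence
$$\min\{\Gamma_{B,v},M\}\ge(k-1)x_{B,v}/12.$$
The short jumps sum to at least $m/2$. The left side of Eq. (5) is therefore at least $(k-1)m/24\ge km/48$. Since $u_j-u_{j+1}\le1$, the claim follows.

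Indices with $u_j=0$ have $u_j-u_{j+1}\le0$. Therefore
$$\sum_{j\in J,\ j\ge\ell}(u_j-u_{j+1})\ge\sum_{j=\max\{\ell,a\}}^{m-1}(u_j-u_{j+1})=u_{\max\{\ell,a\}}\ge w_\ell .$$
Different groups raise different summands of $Y_\ell$. Apply Lemma 3 with rewards $\min\{\Gamma_{B,v},M\}$, $C=M$ and $W=w_\ell/48$. Since $Y_\ell<M$, the $\ell$-th term of $\Psi$ gains at least $pm\,w_\ell/(96M)$ in expectation. Summing over $I$ and using Eq. (3) gives $pm/96$. □

*Proof of Lemma 3.* Scale the rewards down so that their total is $mW$. By ignoring occurrences at random, we may assume that each offspring realizes each event with probability exactly $p/N$.

Let $Z_t$ be the reward of offspring $t$, and let $B_t$ be its label if it realizes an event. Set $Z'_t=0$ if an earlier offspring has the same label, and $Z'_t=Z_t$ otherwise. Then
$$\begin{aligned}\min\{R,C\}&\ge C\Big(1-\prod_t(1-Z'_t/C)\Big)=\sum_tZ'_t\prod_{s<t}(1-Z'_s/C)\\&\ge\sum_tZ_t\Big(1-\sum_{s<t}\big(\mathbb 1_{[B_s=B_t]}+Z_s/C\big)\Big).\end{aligned}$$
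Given offspring $t$, the inner sum has expectation at most $pm+pmW/C\le1/2$. Finally, $\sum_t\mathbb EZ_t=pmW$. □

#### 4.2.3. Proof of Proposition 3

*Proof.* POSS has at most $2m$ members and satisfies (E) for $j\le m$. Lemma 1 with $N=1$ and $p=1/(2emn)$ gives the upper bound.

For the lower bound, take $g(S)=|S\cap O|$ with $|O|=m$. The population $P_t$ has at most one member of each value. Let $c_t$ be its largest value, and put $q_t=m/(n|P_t|)$. The number $Z$ of flipped bits in $O$ is binomial with parameters $m$ and $1/n$. Hence
$$\mathbb E[c_{t+1}-c_t\mid P_t]\le\frac1{|P_t|}\sum_{d\ge0}\mathbb E(Z-d)_+=\frac{\mathbb E[Z(Z+1)/2]}{|P_t|}\le\frac32q_t .$$

Once $P_t$ contains a subset of $O$ of a given size, it always contains one. Let $k=\lfloor m/100\rfloor$, and let $T_0$ be the first time at which it contains such subsets of all sizes $0,\dots,k$. Before $T_0$, the smallest missing size is created with probability at least $q_t/(2e)$. Thus $\mathbb E\sum_{t<T_0}q_t\le2ek$, and $\mathbb Ec_{T_0}\le3ek<0.09m$.

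From $T_0$ on, $q_t\le100/n$. If $T$ is the time at which the ratio $1-1/e$ is reached, then
$$0.63m\le\mathbb Ec_T\le0.09m+150\,\mathbb ET/n .$$
This gives $\mathbb ET\ge mn/300$. □

#### 4.2.4. Proof of Proposition 4

*Proof.* After rescaling, put $\tau=\alpha G$. We need two lemmas, whose proofs follow.

**Lemma 4.** *For $0\le\theta_1\le1$, Run keeps $\theta_t\ge-\eta$, has $T\le3/\eta$ rounds, and uses $O(n/\lambda^4)$ expected evaluations.*

**Lemma 5.** *If $0<\tau\le\theta_1\le1$, then with probability at least $3/4$, Run returns a set with*
$$g(S)\ge\rho G-\xi\big(1+\sqrt m\,(\theta_1-\tau)\big).$$

Line 1 of Algorithm 1 is stochastic greedy [14]. Let $r=(G-g(S))_+$ for its current set $S$. Eq. (1) implies $\sum_{v\in O}\min\{a_v,r\}\ge\beta r$. The sample meets $O$ with probability at least $1/2$, and its first element in $O$ is uniform on $O$. Each step thus multiplies $\mathbb Er$ by at most $1-\beta/(2m)$, so
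$$\mathbb E\min\{g(S_0),G\}\ge(1-e^{-\beta/2})G\ge3\beta G/8 .$$
It follows that $g(S_0)\ge\beta G/4$ with probability at least $\beta/8$. Suppose that this holds and $S_0$ is not good. After rescaling, $G>m/4$ and $\tau\le1$.

By Lemma 5, $\theta'\ge\tau$ with probability at least $3/4$. If $S_1$ is not good, then $g(S_1)<\rho G$. Since $\rho\ge\beta/2$, this gives $\theta'-\tau\le4\xi/\sqrt m$. A second application of Lemma 5 then gives $g(S_2)\ge\rho G-2\xi$ with conditional probability at least $3/4$. Such a set is good, because
$$\big(\rho-1+e^{-\beta}\big)G\ge e^{-\beta}\big(1-e^{-\beta^2/(2m)}\big)\frac m4\ge\frac{3\beta^2}{32e}\ge2\xi .$$

One execution of TST therefore succeeds with probability at least $\beta/16$. By Lemma 4, it uses $O(n\beta^{-16})$ expected evaluations. Wald's identity completes the proof. □

*Proof of Lemma 4.* Only positive gains are added, so $z_t\ge0$. Every round with $\theta_t\le0$ is thus accepted. Since $\Delta\ge\eta$, we always have $\theta_t\ge-\eta$. It follows that $T\eta\le1+m\Delta+\eta\le3$.

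Fix $b$ and $A>0$. Mark round $t$ if some $\omega_t\ge\theta_t+b/m$ satisfies $D_t(\omega_t)\le A$. Let $t^*$ be the last marked round, and put $\omega^*=\omega_{t^*}$. For every marked $t$, the triangle inequality gives
$$\frac{mt}{n}\,|\omega_t-\omega^*|\le D_t(\omega_t)+D_t(\omega^*)\le2A .$$
If also $t\ge4An/b$, then $\omega^*-\theta_t\ge b/(2m)$. Such a round contributes at least $b/(2n)$ to $D_{t^*}(\omega^*)\le A$. Hence at most $6An/b$ rounds are marked.

Consequently, the $k$-th largest of the numbers $\pi_{t,b}$ is at most $(6n/(bk))^{1/3}$. In every execution,
$$\sum_t\pi_{t,b}=O\big((n/b)^{1/3}T^{2/3}\big)=O\big(b^{-1/3}n/\lambda^4\big).$$
The sum of $b^{-1/3}(1+2\log_2b)$ over powers of two converges, which proves the bound. □

*Proof of Lemma 5.* Define
$$d_t^-=(\tau-\theta_t)_+,\quad d_t^+=(\theta_t-\tau)_+,\quad r_t=(1+D_t(\tau))^{1/3},\quad X_t=\min\{(z_t-\theta_t)_+,r_t\}.$$
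The first three quantities are determined before round $t$.

**Lemma 6.** *Given the past, $X_t$ has expectation at least $\mu_t=\beta m\,d_t^-/(144n)$.*

Let $X=\sum_tX_t$, $D^\pm=\frac mn\sum_td_t^\pm$ and $\delta=\sqrt m(\theta_1-\tau)$. Let $A^\pm$ be the sum of $d_t^\pm$ over the accepted rounds.

*The final value.* Each counted step replaces $g(S)$ by $(1-\alpha)g(S)+z$. During the scan, $z\ge1\ge\tau$. In an accepted round, $z=z_t\ge\tau+X_t+d_t^+-d_t^-$, while $X_t=0$ in every other round. Unrolling the $m$ steps gives weights $(1-\alpha)^{m-j}\in[1/e,1]$ with sum $\rho/\alpha$. Hence
$$g(S)\ge\rho G+(X+A^+)/e-A^- .\tag{6}$$
If there are no rounds, we are done. Otherwise it remains to bound $A^-$.

*The threshold.* By Lemma 4,
$$\tfrac12\sum_t(\theta_{t+1}-\theta_t)^2\le\tfrac12(T\eta^2+m\Delta^2)\le2\lambda^2/m .$$
Both $\phi(\theta)=\frac12(\tau-\theta)_+^2$ and $\phi(\theta)=\frac12(\theta-\tau)_+^2$ are nonnegative and satisfy $\phi(\theta+s)\le\phi(\theta)+\phi'(\theta)s+s^2/2$. Summing this inequality over the rounds gives, respectively,
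$$A^-\le\lambda^3D^-+2\lambda,\qquad \lambda^4D^+\le\delta^2/2+\lambda A^++2\lambda^2.\tag{7}$$
In particular, $\lambda^2\sqrt{D^+}\le\delta+A^++3$.

*Concentration.* Fix an integer $k\ge0$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma 6 and successive conditioning give
$$\mathbb E\exp\Big(2^{-k}\sum_{t:\,r_t\le2^k}(\mu_t/2-X_t)\Big)\le1 .$$
By Markov's inequality, the inner sum exceeds $2^k(k+2)$ with probability at most $e^{-k-2}$. With probability at least $3/4$, this happens for no $k$.

On this event, choose the least $k$ with $2^k\ge r_T$. As $r_t$ is nondecreasing, the sum includes all rounds. Moreover $2^k(k+2)=O(r_T^{3/2})$, so
$$\beta D^-/288\le X+O\big(\sqrt{1+D^-+D^+}\big).$$
Absorbing the term $\sqrt{D^-}$ into the left side gives $D^-=O\big(\beta^{-2}(1+X+\sqrt{D^+})\big)$. Together with Eq. (7), this yields
$$A^-\le C_0\,\beta^{-2}\lambda\,(1+\delta+X+A^+)$$
for an absolute constant $C_0\ge1$ that does not depend on $c$. Set $c=1/(64C_0)$. The coefficient then equals $\xi\le1/e$, and Eq. (6) proves the lemma. □

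*Proof of Lemma 6.* Write $d=d_t^-\le2$ and $y=\theta_t-\alpha g(S)$. A winner $v$ guarantees $z_t-\theta_t\ge a_v-y$. We may assume $d>0$, so that $y<1$. If $y\le-1$, then $X_t\ge1\ge\mu_t$. We may therefore assume $|y|\le1$. By Eq. (1), $\sum_{v\in V}(a_v-y)_+\ge md$.

Put $L=6/\beta$. Call a power of two $b$ *clean* if, with probability at least $1/2$, a list of $b-1$ independent uniform elements has joint gain below $Lb$ at $S$. The size $1$ is clean. Let $b^*$ be the largest power of two, at most $\max\{1,md\}$, such that $1,2,4,\dots,b^*$ are all clean. With $\hat a_v=\min\{a_v,2Lb^*\}$, we claim that
$$\sum_{v\in V}(\hat a_v-y)_+\ge md.\tag{8}$$

If $2b^*>md$, then either no gain is truncated or one truncated term already exceeds $md$. Otherwise $2b^*$ is not clean. With probability at least $1/2$, a list of $2b^*-1$ uniform elements then has joint gain at least $2Lb^*$. By Definition 2, the values $a_v$ on such a list sum to at least $12b^*$. So do the values $\hat a_v$, because $2Lb^*\ge12b^*$. The mean of $\hat a_v$ over $V$ is therefore at least $3$, and the left side of Eq. (8) is at least $2n\ge md$.

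Call $v$ *heavy* if $a_v\ge Lr_t$. Suppose first that the other elements contribute at least $md/2$ to Eq. (8). Each of them has $(a_v-y)_+\le2Lr_t$. The tournament of size $1$ alone then gives $\mathbb EX_t\ge md/(4Ln)\ge\mu_t$.

Now suppose that the heavy elements contribute at least $md/2$. For a submodular function, the scan leaves all gains below $1$, so no element is heavy. Thus $\beta<1$, and $g$ is monotone. For heavy $v$, let $b_v$ be the largest power of two not exceeding $\min\{b^*,a_v/L\}$. Then $\hat a_v-y\le3Lb_v$, so
$$\sum_{v\text{ heavy}}b_v\ge\frac{md}{6L}.$$

The tournament of size $b_v$ is held with probability at least $1/r_t$. This is clear for $b_v=1$. Otherwise $b_v\le md\le2m$, so $\omega=\tau$ is allowed in the definition of $\pi_{t,b_v}$.

Suppose that $v$ occupies a given position in this tournament and the other entries have joint gain below $Lb_v\le a_v$. By monotonicity, $v$ wins every comparison. These events are disjoint for different positions, and $b_v$ is clean. Hence $v$ wins with probability at least $b_v/(2n)$.

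Summed over the tournament sizes, the probabilities of obtaining a heavy winner are thus at least $s=md/(12Lnr_t)$, and $s\le1$. The tournaments are independent, so some winner is heavy with probability at least $1-e^{-s}\ge s/2$. In that case $X_t=r_t$. Therefore $\mathbb EX_t\ge md/(24Ln)=\mu_t$. □

## 5. Conclusion

In this paper, we strengthen the guarantee of He et al. for margin-based selective ensemble. For $\beta\ge m^{-O(1)}$, the iteration bound of NSGA-II no longer depends on the budget, and a population of linear size makes the assumption on the first front unnecessary. For fixed $\beta$, POSS has worst-case running time $\Theta(mn)$, while TST needs only $O(n)$ evaluations.

Our constants are large, and the exponent of $1/\beta$ in Proposition 4 has not been optimized. It remains open whether the factor $\log_m(1/\beta)$ is necessary for extremely small $\beta$, and whether $O(n)$ evaluations suffice when $\beta$ is unknown.
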